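# Sum Matching in High Dimensions: A Joint Posterior Draw from One Simulated Data Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum-matched algorithm samples one parameter of an item response model by selecting an order statistic. This paper extends it to all $d$ parameters of a logistic model at once. The order statistic becomes a support vector machine with random margins, and we prove that its solution is an exact draw from the posterior with at most $d$ known responses added. For balanced designs with $n$ responses, the resulting Metropolis-Hastings sampler rejects with probability $O(d^{3/2}/n)$. It therefore gives nearly independent draws when $d=o(n^{2/3})$, whereas normal approximations need $d=o(n^{1/2})$ in general. The exponent $2/3$ is sharp for this sampler. Under a mildly informative prior, the uncorrected solution approximately follows the posterior multiplied by a Jeffreys factor.

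## 1 Introduction

Many Bayesian analyses of test data come down to sampling a vector $\eta\in\mathbb R^d$ from a posterior

$$
\Pi(\eta)\propto e^{-U(\eta)}=\prod_{i=1}^n F(s_i)^{x_i}\,[1-F(s_i)]^{1-x_i}\;e^{-\frac12(\eta-\mu)^\top\Lambda(\eta-\mu)},\qquad s_i=a_i\cdot\eta+b_i. \tag{1}
$$

Here the $x_i$ are binary responses, $F$ is the standard logistic distribution function, and the vectors $a_i\neq0$ and numbers $b_i$ are known. The prior precision $\Lambda\succeq0$ may be singular, provided that $\Pi$ is proper. Equation 1 covers logistic regression, the full conditionals of the multidimensional two-parameter logistic (2PL) model, and the joint posterior of all persons and items in the Rasch model.

For $d=1$, Marsman, Maris, Bechger and Glas (2015) proposed to simulate one set of latent thresholds and to choose the ability at which the simulated number of correct answers equals the observed one. Bechger, Maris and Marsman (2018) derived this *sum-matched (SM)* algorithm in detail. They argued that it improves as $n$ grows, so that a posterior draw eventually costs one simulated response pattern. In a large assessment, however, $d$ grows with $n$. Applied to one coordinate at a time, the algorithm can at best imitate a Gibbs sampler, whose successive states are dependent when the parameters are correlated.

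We ask whether one simulated data set can give a draw of the *whole* vector. We first find the exact distribution of the vector that matches all sufficient statistics simultaneously. We then prove two efficiency theorems. They hold for fixed data, have absolute constants, and depend on the design through a single leverage. Both reach beyond $d^2\ll n$, the range to which the Laplace approximation is in general confined (Katsevich, 2023). A complete Rasch design is never in that range, since it has $d^2\ge4n$.

## 2 A Lemma

Write $f=F'$ and $\psi(s)=\log(1+e^s)$. For $\Gamma\succ0$ and $c\in\mathbb R^d$, let

$$
U_\Gamma(\eta)=\sum_i\psi(s_i)+\tfrac12\eta^\top\Gamma\eta-c\cdot\eta .
$$

Up to a constant, this is $U$ when $\Gamma=\Lambda$ and $c=\sum_ix_ia_i+\Lambda\mu$. Everything that follows rests on the next identity.

**Lemma 1.** *Let $z_1,\dots,z_n$ be standard logistic and let $\xi\sim N(0,\Gamma)$, all independent. Let $\eta^*$ minimize*

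$$
\sum_i(s_i-z_i)_++\tfrac12\eta^\top\Gamma\eta-(c+\xi)\cdot\eta ,
$$

*and let $J=\{i:s_i(\eta^*)=z_i\}$ be the set of ties. Almost surely $|J|\le d$, and there is a unique $y\in[0,1]^n$ with $y_i=1\{z_i<s_i(\eta^*)\}$ for $i\notin J$ and*

$$
\sum_iy_ia_i+\Gamma\eta^*-c=\xi. \tag{2}
$$

*Given $B=(J,y)$, the density of $\eta^*$ is proportional to*

$$
e^{-U_B(\eta)}=e^{-U_\Gamma(\eta)}\prod_{j\in J}F(s_j)^{1-y_j}\,[1-F(s_j)]^{y_j}. \tag{3}
$$

*Proof.* The objective is strongly convex, and (2) is its necessary and sufficient optimality condition. If a set of linearly dependent $a_i$ is tied, the corresponding $z_i-b_i$ lie in a proper subspace, which has probability zero. Hence the rows $a_j$, $j\in J$, form a matrix $A_J$ of full row rank, and $y$ is unique.

Fix $J$ and the binary values $y_i$, $i\notin J$. Equation 2 and $z_J=A_J\eta+b_J$ define an affine bijection $(\eta,y_J)\mapsto(\xi,z_J)$ with Jacobian $\Delta_J=\det\Gamma\,\det(A_J\Gamma^{-1}A_J^\top)$. Each remaining $z_i$ must fall on the side of $s_i$ prescribed by $y_i$. The joint density of $(J,y,\eta^*)$ is therefore

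$$
\Delta_J\;\varphi_\Gamma(r+\Gamma\eta)\prod_{j\in J}f(s_j)\prod_{i\notin J}F(s_i)^{y_i}[1-F(s_i)]^{1-y_i}, \tag{4}
$$

where $r=\sum_iy_ia_i-c$ and $\varphi_\Gamma$ is the $N(0,\Gamma)$ density.

For $j\in J$, split $f$ as $F^{y_j}(1-F)^{1-y_j}$ times $F^{1-y_j}(1-F)^{y_j}$. As a function of $\eta$, the first factors together with the product over $i\notin J$ are proportional to $\exp\{(r+c)\cdot\eta-\sum_i\psi(s_i)\}$. The normal density is proportional to $\exp\{-r\cdot\eta-\frac12\eta^\top\Gamma\eta\}$. The terms in $r$ cancel, leaving (3). ∎

Thus $\eta^*$ is an exact posterior draw for a slightly longer test. Each tied item is administered a second time, with the fractional response $1-y_j$. This is true for every $n$, $d$, design and data set.

The change of variables is of the kind used for regression quantiles by Koenker and Bassett (1978) and for the lasso by Zhou (2014). What is special here is the cancellation that leaves a posterior.

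## 3 About the Algorithm

### 3.1 The Simplest Case

Let one student answer $n$ equivalent Rasch items, so that $d=1$, $a_i=1$ and $b_i=0$, and let the score satisfy $0<x_+<n$. As the prior becomes flat, (2) becomes $y_+=x_+$. According to the sign of $\xi$, the solution is then the $x_+$th or the $(x_++1)$th smallest $z_i$.

In the second case the tied item has $y_j=0$. Lemma 1 then says that $F(\eta^*)$ is Beta$(x_++1,n-x_+)$, the posterior after one additional correct answer. This is the order-statistic argument of Bechger et al. (2018).

### 3.2 The General Case

#### The Sum-Matched Approximate Bayes Algorithm

Suppose that $\Lambda\succ0$. Then $z_0=\mu+\Lambda^{-1}\xi$ is a draw from the prior, and the program in Lemma 1 can be written as follows.

> **Algorithm 1 (SM-AB).**
> 1. Draw $z_0$ from the prior and $z_1,\dots,z_n$ from $F$.
> 2. Return the minimizer $\eta^*$ of
> $$\sum_i\big[(1-2x_i)(a_i\cdot\eta+b_i-z_i)\big]_++\tfrac12(\eta-z_0)^\top\Lambda(\eta-z_0).$$

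This is a linear support vector machine with random margins, and $y$ is read off from its dual solution. The algorithm needs no starting value, tuning constant or derivative of the likelihood.

#### The Sum-Matched Metropolis-Hastings Algorithm

By (3), $\eta^*$ can serve directly as a Metropolis-Hastings proposal, and the acceptance ratio then involves the tied items only. When $d$ is large it is better first to undo the displacement that these items cause.

Let $L(\theta)=\frac12\log\det\nabla^2U(\theta)$. For a reference point $\theta^\circ$, define

$$
H=\nabla^2U(\theta^\circ),\qquad \varepsilon=\max_i\,a_i^\top H^{-1}a_i .
$$

The *leverage* $\varepsilon$ is the largest squared standard error of a fitted logit. We call a design *balanced* if $\varepsilon=O(d/n)$.

We call $\theta^\circ$ an *anchor* if $|H^{-1/2}\nabla(U+L)(\theta^\circ)|\le1$. An anchor is thus a rough solution of the estimating equation of Wallace and Freeman (1987). It is computed once. Lemma 5 in the Appendix shows that a simple iteration finds one whenever $\varepsilon\sqrt d$ is small at the posterior mode.

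> **Algorithm 2 (SM-MH).** Fix an anchor, and put $\lambda=\sqrt\varepsilon$ and $\gamma=\sqrt{1+\lambda}$. Given $\theta^{(t)}$:
> 1. Run Algorithm 1 with the prior multiplied by $\exp\{-\frac\lambda2(\eta-\theta^\circ)^\top H(\eta-\theta^\circ)\}$. This gives $\eta^*$, $B$ and $U_B$.
> 2. Let $\delta$ minimize the smooth convex function $U_B(\eta)-\gamma\nabla U(\theta^\circ)\cdot\eta$.
> 3. Put $\theta^*=\theta^\circ+\gamma(\eta^*-\delta)$ and $\eta'=\delta+(\theta^{(t)}-\theta^\circ)/\gamma$.
> 4. Move to $\theta^*$ with probability
> $$\min\big\{1,\ \exp[U(\theta^{(t)})-U(\theta^*)+U_B(\eta^*)-U_B(\eta')]\big\},$$
> and otherwise stay at $\theta^{(t)}$.

The extra prior precision in Step 1 smooths the discreteness of the sufficient statistic. Step 3 removes its effect on the scale.

Let $\nu_B$ be the law of $\theta^*$ given $B$. By Lemma 1, Step 4 is the acceptance rule of the independence sampler with proposal $\nu_B$. Since $B$ does not depend on the current state, the chain is reversible with respect to $\Pi$. All proposal densities are positive, so it converges to $\Pi$ from every start (Tierney, 1994).

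## 4 Efficiency of the Algorithms when $n$ and $d$ Increase

We write TV for total variation distance and put $\ell=\log(2+n/\varepsilon)$. In inequalities, $C$ and $c$ denote positive absolute constants that may change from line to line. The absolute constant $C_0$ is fixed and sufficiently large.

The first theorem identifies what Algorithm 1 samples when nothing is corrected.

**Theorem 1.** *Compute $H$ and $\varepsilon$ at the posterior mode, and suppose that $\Lambda\succeq C_0\,\varepsilon\ell\,H$. Let*

$$
\Pi^+(\eta)\propto\Pi(\eta)\sqrt{\det\nabla^2U(\eta)} .
$$

*Then the output of Algorithm 1 is within total variation distance $C\varepsilon\sqrt{d\ell}$ of $\Pi^+$.*

The square root is Jeffreys' factor, with the prior precision included in the information. It is the weight behind the estimators of Warm (1989) and Firth (1993). In a balanced design, the condition asks that the prior be worth about $\log n$ responses per parameter.

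The second theorem concerns the posterior itself, and it allows a flat prior.

**Theorem 2.** *Compute $H$ and $\varepsilon$ at an anchor, and suppose that $C_0\sqrt\varepsilon\,\ell\le1$. Then, in Algorithm 2,*

$$
\mathbb E\,\mathrm{TV}(\nu_B,\Pi)\le C\varepsilon\sqrt d .
$$

*The stationary rejection probability is at most $2C\varepsilon\sqrt d$. If the chain starts at its first proposal, its first $N$ states are within total variation distance $3NC\varepsilon\sqrt d$ of $N$ independent posterior draws.*

In a balanced design, $\varepsilon\sqrt d=O(d^{3/2}/n)$.

**Example (The Rasch Model).** Let $n_P$ persons each answer $n_I\le n_P$ items, with normal priors on abilities and item parameters. Suppose that the fitted probabilities at the mode lie in $[\tau,1-\tau]$ for a fixed $\tau>0$. In an additive two-way table, the square of any entry is at most $1/n_P+1/n_I$ times the sum of all squared entries. Hence $\varepsilon\le2/[\tau(1-\tau)n_I]$.

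If $n_P=o(n_I^2)$, Lemma 5 and Theorem 2 apply. Algorithm 2 then replaces *all* person and item parameters in one step, and it rejects with probability $O(\sqrt{n_P}/n_I)$.

We first show that the ties are spread evenly over the design. We then prove the two theorems, and finally show that the condition $\varepsilon\sqrt d\to0$ is needed.

### 4.1 Notation

Put $\rho=\varepsilon\sqrt d$. Both theorems are trivial unless $\rho$ is below a small absolute constant, so we assume that it is. In particular, $\varepsilon$ is small and $d\le\varepsilon^{-2}$.

The algorithms commute with affine changes of the parameter, so we take $\theta^\circ=0$ and $H=I$. Write

$$
\alpha_i=a_i\cdot\eta,\quad p_i=F(b_i),\quad w_i=f(b_i),\quad V_i(s)=\psi(b_i+s)-\psi(b_i)-p_is .
$$

Dropping a constant, we have

$$
U(\eta)=\nabla U(0)\cdot\eta+\sum_iV_i(\alpha_i)+\tfrac12\eta^\top\Lambda\eta,\qquad \Lambda+\sum_iw_ia_ia_i^\top=I,\qquad |a_i|^2\le\varepsilon .
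$$

It follows that, for all numbers $t_i$ and matrices $M$,

$$
\Big|\sum_iw_it_ia_i\Big|^2\le\sum_iw_it_i^2,\qquad \sum_iw_i|a_i|^4\le d\varepsilon,\qquad \sum_iw_i(a_i^\top Ma_i)^2\le\varepsilon\|M\|_F^2 . \tag{5}
$$

The vector $\bar g=\nabla L(0)=\sum_iw_i|a_i|^2(\frac12-p_i)a_i$ therefore has length at most $\frac12\sqrt{d\varepsilon}$. In both theorems, $|\nabla U(0)|\le1+\sqrt{d\varepsilon}$.

For Theorem 1, set $\Gamma=\Lambda$ and $\lambda=C_0\varepsilon\ell$. For Theorem 2, we have $\Gamma=\Lambda+\lambda I$ and $\lambda=\sqrt\varepsilon$. In both cases $\Gamma\succeq\Lambda$, $\Gamma\succeq\lambda I$ and $C_0\varepsilon\ell\le\lambda\le1$. Up to a constant, (3) reads

$$
U_B(\eta)=U(\eta)+\tfrac12\eta^\top(\Gamma-\Lambda)\eta+\sum_{j\in J}V_j(\alpha_j)-g\cdot\eta,\qquad g=\sum_{j\in J}(1-y_j-p_j)a_j . \tag{6}
$$

At the origin, the ties thus add a slope $-g$ and a curvature $S=\sum_{j\in J}w_ja_ja_j^\top$.

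We have $|f'|\le f$ and $|f''|\le f$, and hence $e^{-|s|}\le f(b_i+s)/w_i\le e^{|s|}$. Let $\tilde V_i$ equal $V_i$ on $[-1,1]$, continued beyond each endpoint by its second-order Taylor polynomial there. A tilde on a potential or a distribution means that every $V_i$ is replaced by $\tilde V_i$. This leaves the potential unchanged on the convex set

$$
\mathcal K=\{\eta:\max_i|\alpha_i|\le1\}.
$$

The remainder $R_i(s)=\tilde V_i(s)-\frac12w_is^2$ satisfies $R_i''(0)=0$ and, for all $s$ and $t$,

$$
|R_i''(s)-R_i''(t)|\le e\,w_i|s-t|,\qquad R_i'(s)=w_i(\tfrac12-p_i)s^2+O(w_i|s|^3). \tag{7}
$$

The standard facts (A1)–(A4) and the analytic Lemmas 4–7 are in the Appendix.

### 4.2 The Ties

Let $H_\eta=\Gamma+\sum_if(s_i)a_ia_i^\top$ and $h_j(\eta)=f(s_j)\,a_j^\top H_\eta^{-1}a_j$, so that $\sum_jh_j(\eta)\le d$. Expansion in principal minors gives

$$
\sum_J\Delta_J\prod_{j\in J}t_j=\det\Big(\Gamma+\sum_jt_ja_ja_j^\top\Big). \tag{8}
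$$

Define a law $Q_\eta$ for $B$ as follows. The set $J$ has probability $\Delta_J\prod_{j\in J}f(s_j)/\det H_\eta$. Given $J$, the $y_i$ are independent, uniform on $[0,1]$ for $i\in J$ and Bernoulli$(F(s_i))$ otherwise. The joint density (4) then equals

$$
\det H_\eta\;Q_\eta(B)\;\varphi_\Gamma(\xi), \tag{9}
$$

with $\xi=\xi(B,\eta)$ given by (2). From here on we write $\eta$ for $\eta^*$.

Under $Q_\eta$, the set $J$ is a determinantal point process with a symmetric kernel and inclusion probabilities $h_j(\eta)$. We use the following property of such processes (Pemantle & Peres, 2014; Møller & O'Reilly, 2021, Theorem 1). The set $J$ can be coupled with a set $J'$, distributed as $J$ given $j\in J$, so that $J'\setminus\{j\}$ is obtained from $J$ by deleting at most one point.

Let $\mathcal E$ be the event $\max_i|a_i^\top\Gamma^{-1}\xi|\le1$. Each of these normal variables has variance at most $\varepsilon/\lambda$, so

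$$
\mathbb P(\mathcal E^c)\le2ne^{-\lambda/(2\varepsilon)}\le\varepsilon^{10}. \tag{10}
$$

**Lemma 2.** *Let $\chi,\chi'\ge0$ satisfy $\chi(B',\eta)\le\chi'(B,\eta)$ whenever $B$ and $B'$ differ in at most two indices. Then, for all $j$ and $\eta$,*

$$
\mathbb E[1_{\mathcal E}1_{j\in J}\,\chi\mid\eta]\le e^4\,h_j(\eta)\,\mathbb E[\chi'\mid\eta].
$$

*Proof.* Use the coupling above, with the same uniform and Bernoulli variables for both sets. Then $B\sim Q_\eta$ and $B'\sim Q_\eta(\cdot\mid j\in J)$ differ in at most two indices. So $v=\xi-\xi'$ is a combination of two of the $a_i$ with coefficients in $[-1,1]$. If $\xi'$ satisfies $\mathcal E$, then

$$
\frac{\varphi_\Gamma(\xi')}{\varphi_\Gamma(\xi)}=\exp\big(v^\top\Gamma^{-1}\xi'+\tfrac12v^\top\Gamma^{-1}v\big)\le e^{2+2\varepsilon/\lambda}\le e^4 .
$$

Multiply by $\chi(B',\eta)\varphi_\Gamma(\xi)$, average over the coupling, and apply (9). ∎

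**Lemma 3.** *We have $\mathbb E|g|\le C\sqrt{d\varepsilon}$ and $\mathbb E\|S\|_F\le C\varepsilon\sqrt d$.*

*Proof.* We begin by showing that

$$
W=\sum_i\alpha_iV_i'(\alpha_i)+\eta^\top\Gamma\eta
$$

has mean at most $Cd$. The mean is finite, since (2) gives $|\eta|\le\lambda^{-1}(|\xi|+\text{const})$.

Every term of $W$ is nonnegative, and $W\ge\lambda|\eta|^2$. Since $H_\eta\succeq I/e$ on the ball of radius $\varepsilon^{-1/2}$, also $W\ge|\eta|\min(|\eta|,\varepsilon^{-1/2})/e$. Treating the two ranges of $|\eta|$ separately gives $|\nabla U(0)|\,|\eta|\le W/4+Cd$. Integrating $f$ over a unit interval at either end shows that

$$
sV_i'(s)\ge\tfrac12|s|\max\{w_i,f(b_i+s)\}\qquad(|s|\ge1). \tag{11}
$$

Integration by parts in (3) gives $\mathbb E[\eta\cdot\nabla U_B\mid B]=d$. By (6),

$$
\mathbb EW\le d+|\nabla U(0)|\,\mathbb E|\eta|+\mathbb E\sum_{j\in J}|\alpha_j| .
$$

We split the last sum into three parts.

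- The terms with $|\alpha_j|\le1$ contribute at most $d$.
- On $\mathcal E$, the other terms contribute at most $2e^4(\varepsilon/\lambda)\mathbb EW\le\mathbb EW/4$. This follows from Lemma 2, from $h_j(\eta)\le f(s_j)\varepsilon/\lambda$, and from (11).
- On $\mathcal E^c$, the sum is at most $d\sqrt\varepsilon|\eta|\le W/4+d^2\varepsilon/\lambda$.

With (10), we obtain $\mathbb EW\le\frac34\mathbb EW+Cd$, as required.

Next we compare $h_j(\eta)$ with $h_j^0=w_j|a_j|^2$. Let

$$
\mathcal I=\{j:|\alpha_j|>1\},\qquad M=H_\eta+\sum_{j\in\mathcal I}w_ja_ja_j^\top\succeq I/e,\qquad h_j'=f(s_j)a_j^\top M^{-1}a_j .
$$

Then $h_j'\le h_j(\eta)$ and, by (11),

$$
\sum_j\big(h_j(\eta)-h_j'\big)\le\operatorname{tr}\big[H_\eta(H_\eta^{-1}-M^{-1})\big]=\sum_{j\in\mathcal I}w_ja_j^\top M^{-1}a_j\le2e\varepsilon W .
$$

For $j\notin\mathcal I$ we have $h_j'\le e^2h_j^0$, and (11) also gives $\sum_{j\in\mathcal I}h_j'\le2e\varepsilon W$. Therefore

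$$
\sum_j\big(h_j(\eta)-e^2h_j^0\big)_+\le4e\varepsilon W . \tag{12}
$$

Finally, let $v_j$ stand throughout for either $a_j/\sqrt\varepsilon$ or $a_ja_j^\top/\varepsilon$, with the Frobenius inner product in the second case. In both cases $|v_j|\le1$ and, by (5), $\sum_jh_j^0\langle v_j,\zeta\rangle^2\le|\zeta|^2$. Both $g/\sqrt\varepsilon$ and $S/\varepsilon$ have the form $Z=\sum_{j\in J}t_j(y_j)v_j$ with $|t_j|\le1$.

Put $\zeta=Z/\sqrt{|Z|^2+d}$. Then $|\zeta|\le1$ and

$$
|Z|\le\sqrt d+\langle Z,\zeta\rangle\le\sqrt d+\sum_{j\in J}|\langle v_j,\zeta\rangle| .
$$

Changing two indices moves $Z$ by at most $4$, and hence $\zeta$ by at most $4/\sqrt d$. Lemma 2, (12) and the Cauchy-Schwarz inequality give

$$
\mathbb E|Z|\le\sqrt d+d\,\mathbb P(\mathcal E^c)+e^4\big(e^2\sqrt d+4e\varepsilon\,\mathbb EW+4\sqrt d\big)\le C\sqrt d .\qquad\blacksquare
$$

The triangle inequality would have given $d$ in place of $\sqrt d$. The ties repel one another, so they add up as if they were orthogonal.

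### 4.3 What the SM-AB Algorithm Samples

*Proof of Theorem 1.* Here $\nabla U(0)=0$ and $H_\eta=\nabla^2U(\eta)$. Let $q$ be the density of $\eta^*$. Differentiating the mixture of the densities (3) gives $\nabla\log(q/\Pi^+)=\sum_jD_j(\eta)a_j$, where

$$
D_j(\eta)=\mathbb E\big[1_{j\in J}(1-y_j-F(s_j))\mid\eta\big]-h_j(\eta)\big(\tfrac12-F(s_j)\big).
$$

The $D_j$ would vanish if $(J,y_J)$ followed $Q_\eta$ given $\eta$. We show that it nearly does.

*Step 1: Restriction to $\mathcal K$.* Lemma 4 applies to (6) whenever $|g|\le c_1/\sqrt\varepsilon$. By Lemma 3 and Markov's inequality, $q(\mathcal K^c)\le C\rho$. Lemma 5 gives $\Pi^+(\mathcal K^c)\le C\rho$. Write $\mathbb E_{\mathcal K}$ for expectation given $\eta\in\mathcal K$.

*Step 2: The divergence from $Q_\eta$.* Let $k_\eta(J,y_J)=\mathbb E_{Q_\eta}[\varphi_\Lambda(\xi)\mid J,y_J]$. Since $\xi=\sum_i(y_i-p_i)a_i+\Lambda\eta$, the cancellation in Lemma 1 gives

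$$
k_\eta=k_0\,\exp\Big\{-U(\eta)+\sum_{j\in J}\big[V_j(\alpha_j)+(p_j-y_j)\alpha_j\big]\Big\}. \tag{13}
$$

By (9), the law of $(J,y_J)$ given $\eta$ has density $k_\eta\det H_\eta/q(\eta)$ with respect to its law under $Q_\eta$. Let $\kappa(\eta)$ be the corresponding Kullback-Leibler divergence. We use Gibbs' inequality to replace $q/q(\mathcal K)$ by $\tilde\Pi=e^{-\tilde U}/\tilde Z$, and then Jensen's inequality. This yields

$$
\mathbb E_{\mathcal K}\kappa\le\log\int_{\mathcal K}\frac{(\det H_\eta)^2\,\mathbb E_{Q_\eta}k_\eta^2}{\tilde\Pi(\eta)}\,d\eta-2\log q(\mathcal K).
$$

We have $f(s_j)e^{2V_j(\alpha_j)+2(p_j-y_j)\alpha_j}=w_je^{(1-2y_j)\alpha_j}$. On $\mathcal K$, its average over a uniform $y_j$ is at most $w_j(1+\alpha_j^2)$. Put $k^*=\sup k_0$. Then (8), (13) and $\det M\le e^{\operatorname{tr}(M-I)}$ give

$$
\det H_\eta\;\mathbb E_{Q_\eta}k_\eta^2\le\big(k^*\tilde Z\,\tilde\Pi(\eta)\big)^2e^{\varepsilon|\eta|^2}\qquad(\eta\in\mathcal K).
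$$

By Lemma 5, $\det H_\eta\le\exp(2\bar g\cdot\eta+C\varepsilon|\eta|^2)$ on $\mathcal K$. By Lemma 4, the mean of $\tilde\Pi$ has length at most $C\sqrt{d\varepsilon}$. So (A1) and the Cauchy-Schwarz inequality give

$$
\mathbb E_{\tilde\Pi}\exp(2\bar g\cdot\eta+C\varepsilon|\eta|^2)\le e^{Cd\varepsilon}.
$$

Lemma 7 states that $k^*\tilde Z\le e^{Cd\varepsilon\ell}$. Since $\rho\le d\varepsilon$, we conclude that

$$
\mathbb E_{\mathcal K}\kappa\le Cd\varepsilon\ell . \tag{14}
$$

*Step 3: From the divergence to the score.* Fix $\eta\in\mathcal K$ and numbers $|t_j|\le1$. Let $X=\sum_{j\in J}t_j(1-y_j-F(s_j))$. By (8), the same determinant bound, and $e^u\le1+u+u^2$ for $|u|\le1$,

$$
\log\mathbb E_{Q_\eta}e^X\le\mathbb E_{Q_\eta}X+\sum_jh_j(\eta)t_j^2 .
$$

The variational formula for the divergence therefore gives

$$
\sum_jt_jD_j\le\kappa(\eta)+\sum_jh_j(\eta)t_j^2 .
$$

Let $A=e^4+1$, and call $j$ *regular* if $|D_j|\le2Ah_j(\eta)$. Take $t_j=D_j/(2Ah_j(\eta))$ for regular $j$, and $t_j=0$ otherwise. The sum of $D_j^2/h_j(\eta)$ over regular $j$ is then at most $4A\kappa(\eta)$.

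Lemma 2 gives $|D_j|\le Ah_j(\eta)+\mathbb P(j\in J,\mathcal E^c\mid\eta)$ for every $j$. So the sum of $|D_j|$ over the other indices is at most $2d\,\mathbb P(\mathcal E^c\mid\eta)$. On $\mathcal K$ we have $h_j(\eta)\le e^2\varepsilon w_j$, and (5) yields

$$
\Big|\sum_jD_ja_j\Big|^2\le C\varepsilon\kappa(\eta)+C\varepsilon d^2\,\mathbb P(\mathcal E^c\mid\eta).
$$

*Step 4: Conclusion.* By (10) and (14), $\mathbb E_{\mathcal K}|\nabla\log(q/\Pi^+)|^2\le Cd\varepsilon^2\ell$. By Lemma 5, the potential $U-L$ of $\Pi^+$ has Hessian at least $I/6$ on $\mathcal K$. Apply (A1) and (A3) to the two distributions conditioned on $\mathcal K$, and add the errors from Step 1. ∎

### 4.4 Rejection Rate

*Proof of Theorem 2.* We show that, for every $B$,

$$
\mathrm{TV}(\nu_B,\Pi)\le C\big(\sqrt\varepsilon\,|g|+\|S\|_F+\rho\big). \tag{15}
$$

Lemma 3 then gives the first claim.

We may assume that $\sqrt\varepsilon|g|$ is below a small constant, since (15) is otherwise trivial. Lemma 4 then applies to both $U$ and $U_B$.

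The solution of $\nabla\tilde U_B(\delta)=\gamma\nabla U(0)$ satisfies

$$
|\delta|\le6\,|g+(\gamma-1)\nabla U(0)|\le6\big(|g|+\sqrt\varepsilon+\rho\big).
$$

It therefore lies in $\mathcal K$ and is the $\delta$ of Algorithm 2. By Lemma 4, we may replace $\Pi$ and $\nu_B$ by $\tilde\Pi$ and $\tilde\nu_B$ at a cost of $2e^{-c/\varepsilon}$.

Up to a constant, $\log(\tilde\Pi/\tilde\nu_B)$ equals

$$
G(\theta)=\tilde U_B(\delta+\theta/\gamma)-\tilde U(\theta).
$$

The choice of $\delta$ gives $\nabla G(0)=0$, and the choice of $\gamma$ cancels the main quadratic terms. With $\alpha_i=a_i\cdot\theta$ and $\delta_i=a_i\cdot\delta$,

$$
\nabla^2G(\theta)=\frac S{\gamma^2}+\sum_i\Big[\frac{1+1_{i\in J}}{\gamma^2}R_i''\Big(\delta_i+\frac{\alpha_i}\gamma\Big)-R_i''(\alpha_i)\Big]a_ia_i^\top . \tag{16}
$$

Integrating from $0$ to $\theta$ and using (7), we get

$$
\nabla G(\theta)=\gamma^{-2}S\theta+\sum_iw_it_ia_i,\qquad |t_i|\le C\big(|\delta_i\alpha_i|+\lambda\alpha_i^2+1_{i\in J}\alpha_i^2\big).
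$$

By Lemma 6, the mean of $\tilde\Pi$ has length at most $2$. So (A1) gives $\mathbb E_{\tilde\Pi}(v\cdot\theta)^4\le C|v|^4$ for all $v$. Using (5) and $|J|\le d$,

$$
\mathbb E_{\tilde\Pi}|\nabla G|^2\le C\big(\|S\|_F^2+\varepsilon|\delta|^2+\lambda^2d\varepsilon+d\varepsilon^2\big).
$$

We have $\lambda^2=\varepsilon$, and $\tilde\nu_B$ has Poincaré constant at most $12$. Hence (A3) proves (15).

Given $B$, the stationary rejection probability is

$$
1-\iint\min\{\Pi(\theta)\nu_B(\theta'),\,\Pi(\theta')\nu_B(\theta)\}\,d\theta\,d\theta'=\mathrm{TV}(\Pi\otimes\nu_B,\ \nu_B\otimes\Pi). \tag{17}
$$

This lies between $\mathrm{TV}(\nu_B,\Pi)$ and twice that distance, which gives the second claim.

For the last claim, couple each proposal maximally, given its $B$, with a fresh posterior draw. The chain reproduces these draws until a coupling fails or a proposal is rejected against the preceding posterior draw. A union bound over the $N$ steps finishes the proof. ∎

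### 4.5 The Threshold

Consider $d$ students who each answer $k$ equivalent Rasch items with $b_i=0$, under a flat prior. Then $n=dk$, and in both cases below $\varepsilon$ is of order $1/k$.

**Proposition 1.** *For all sufficiently large $k$ divisible by four, and for all $d$, the following hold.*

*(a) If every score is $k/2$, Algorithm 2 with anchor $0$ has stationary rejection probability at least $1-e^{-c\varepsilon^2d}$.*

*(b) If every score is $k/4$, every distribution that is symmetric about a point, and hence every normal distribution, is at total variation distance at least $\frac12(1-e^{-c\varepsilon d})$ from $\Pi$.*

*Proof.* The posterior is a product. After standardization at the mode, each factor is log-concave and tends to $N(0,1)$, locally uniformly and in total variation.

We need one observation. Suppose that the log ratio of such a factor to another density has an $r$th derivative, $r\in\{2,3\}$, of constant sign and size at least $\beta\le1$ on $[-1,1]$. Taking $r$th differences with step $1/3$ shows that the log ratio has size at least $\beta/6^r$ on a set of measure at least $1/4$. The Hellinger affinity is then at most $1-c\beta^2$. Affinities multiply over coordinates, and total variation is at least one minus the affinity.

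(a) Steps 1–3 treat the students independently, so consider one of them. We have $\varepsilon=4/k$, $|a_i\delta|\le6\varepsilon$, $R_i''(s)=O(s^2)$ and $R_i'''(s)=O(|s|)$ near zero. If the student has a tie, (16) gives $G''=\varepsilon/4+O(\varepsilon^{3/2})$ on $[-1,1]$.

By (4), the density of $\eta^*$ on the event of no tie is at most $\sqrt\lambda$. The bound on $\mathbb EW$ in Lemma 3, applied to this student alone, shows that $\eta^*$ is bounded in probability. The probability of a tie therefore tends to one. So the expected affinity of $\nu_B$ and $\Pi$ is at most $(1-c\varepsilon^2)^d$, and (17) gives the claim.

(b) The standardized potential $u$ of one student has $u'''=\frac12\sqrt\varepsilon\,(1+o(1))$ on bounded intervals. Reflect the coordinate about a point $t$. If $|t|\le1$, the observation applies to $u(2t-\theta)-u(\theta)$ with $r=3$ and $\beta=\sqrt\varepsilon/2$. If $|t|>1$, the normal limit keeps the affinity away from one.

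Every point reflection of $\Pi$ is thus at distance at least $1-e^{-c\varepsilon d}$ from $\Pi$. A symmetric distribution is equally far from $\Pi$ and from the corresponding reflection, so the triangle inequality gives the claim. ∎

Part (a) shows that the exponent $2/3$ cannot be raised for Algorithm 2. Part (b) shows that Theorem 2 is no consequence of asymptotic normality. For $k\ll d\ll k^2$, every normal approximation fails, while the sum-matched proposal is asymptotically exact.

## 5 Discussion

We have shown that matching all sufficient statistics at once gives an exact posterior draw for a test with at most $d$ extra responses. The effect of these responses is approximately a Jeffreys factor, and it can be removed when $\varepsilon\sqrt d$ is small. The property that Bechger et al. (2018) sought for one ability therefore holds for the whole parameter vector, also in problems where the posterior is far from normal.

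Sampling by solving a perturbed optimization problem is an established idea. Examples are the weighted likelihood bootstrap (Newton & Raftery, 1994), exact sampling of normal fields (Papandreou & Yuille, 2010), and randomize-then-optimize for models with normal errors (Bardsley et al., 2014). Our treatment of the prior is theirs in the last two cases. Solving simulation equations for the parameter underlies optimization Monte Carlo (Meeds & Welling, 2015) and generalized fiducial inference (Hannig et al., 2016). Gautier, Bardenet and Valko (2017) use linear programs to sample determinantal processes.

For a scalar parameter, fiducial distributions are known to be close to Jeffreys posteriors (e.g., Veronese & Melilli, 2016). Theorem 1 is a result of that kind in growing dimension. To our knowledge, the identity (3) and the two theorems are new.

Among analytic approximations, the skew correction of Katsevich (2023) has an error bound of order $d^2/n$. Katsevich and Katsevich (2026) obtain order $d^{r+1}/n^r$, for any $r$, by polynomial transformations of a normal vector built from $2r+1$ derivatives. They assume that the normalized derivative tensors are bounded uniformly in $d$. This fails when each parameter is informed by only a small part of the data, as is usual in educational measurement. In Proposition 1(b), for instance, the normalized third derivative is of order $\sqrt d$. Our theorems need no such assumption.

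The results have limits. Each iteration of Algorithm 2 solves a quadratic program and a smooth convex program, and we make no claim about running time relative to gradient-based samplers. We have not evaluated the constants or run simulations. For the 2PL, the results cover the person block and the item block but not their joint posterior. For the Rasch model, they require $n_P=o(n_I^2)$. Lemma 1 has no restriction on dimension, so a finer correction than Step 3 may allow more persons. We leave that question open.

## Appendix

The notation and assumptions are those of Section 4.1.

### A.1 Standard Facts

A distribution $P$ has Poincaré constant $K$ if $\operatorname{Var}_P\phi\le K\,\mathbb E_P|\nabla\phi|^2$ for all smooth $\phi$.

**(A1)** Let $P\propto e^{-\Phi}$ on a convex set, with $\nabla^2\Phi\succeq I/K$ and mean $m$. Then $P$ has Poincaré constant $K$, and

$$
\mathrm{KL}(P'\|P)\le\tfrac K2\,\mathbb E_{P'}|\nabla\log(P'/P)|^2,\qquad \mathbb E_Pe^{v\cdot(\eta-m)}\le e^{K|v|^2/2}
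$$

(Bakry, Gentil, & Ledoux, 2014). Averaging over a normal $v$ gives $\mathbb E_Pe^{t|\eta-m|^2}\le(1-2Kt)^{-d/2}$ for $0\le t<1/(2K)$.

**(A2)** A log-concave density has Poincaré constant at most $C(\mathbb E|\eta|)^2$ (Kannan, Lovász, & Simonovits, 1995; Bobkov, 1999).

**(A3)** If $P$ has Poincaré constant $K$, then

$$
\mathrm{TV}(P,P')^2\le\tfrac K4\,\mathbb E_{P'}|\nabla\log(P'/P)|^2 .
$$

This follows from $\mathrm{TV}^2\le1-(\int\sqrt{PP'})^2=\operatorname{Var}_P\sqrt{P'/P}$.

**(A4)** Suppose that unit vectors $v_i$ and weights $\omega_i>0$ satisfy $\sum_i\omega_iv_iv_i^\top=I$. Then, for integrable $\phi_i\ge0$,

$$
\int_{\mathbb R^d}\prod_i\phi_i(v_i\cdot\theta)^{\omega_i}\,d\theta\le\prod_i\Big(\int_{\mathbb R}\phi_i\Big)^{\omega_i}.
$$

This is the geometric Brascamp-Lieb inequality (Ball, 1989).

### A.2 Concentration

**Lemma 4.** *There is an absolute constant $c_1>0$ with the following property. Let*

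$$
\Phi(\eta)=\sum_i\beta_iV_i(\alpha_i)+\tfrac12\eta^\top M\eta-v\cdot\eta ,
$$

*where $\frac12\le\beta_i\le2$, $M\succeq\Lambda/2$ and $|v|\le c_1/\sqrt\varepsilon$. Let $P\propto e^{-\Phi}$. Then $\nabla^2\tilde\Phi\succeq I/6$, the mean $m$ of $\tilde P$ satisfies $|m|\le C(|v|+\sqrt{d\varepsilon})$, and*

$$
\mathrm{TV}(P,\tilde P)+\tilde P(\mathcal K^c)\le e^{-c/\varepsilon}.
$$

*Proof.* The Hessian bound follows from $\tilde V_i''\ge w_i/e$. By (A1) and (7),

$$
\big|\mathbb E_{\tilde P}\tilde V_i'(\alpha_i)-\tilde V_i'(a_i\cdot m)\big|\le Cw_i|a_i|^2 .
$$

Since $\mathbb E_{\tilde P}\nabla\tilde\Phi=0$, (5) gives $|\nabla\tilde\Phi(m)|\le C\sqrt{d\varepsilon}$. Strong convexity gives $|m|\le6|\nabla\tilde\Phi(m)+v|$, which is the bound on $m$.

For small $c_1$ and $\rho$, it follows that $|a_i\cdot m|\le\frac12$. By (A1),

$$
\tilde P(|\alpha_i|>1)\le\mathbb E_{\tilde P}\big[\alpha_i^2\,1_{|\alpha_i|>1}\big]\le Ce^{-c/\varepsilon}.
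$$

Also $|\nabla\Phi-\nabla\tilde\Phi|\le\sqrt\varepsilon\sum_i|\alpha_i|1_{|\alpha_i|>1}$. The second moment of this difference under $\tilde P$ is therefore at most $Cn^2e^{-c/\varepsilon}$.

On the ball of radius $\varepsilon^{-1/2}$ we have $\nabla^2\Phi\succeq I/6$. For $c_1\le1/12$, convexity then gives

$$
\eta\cdot\nabla\Phi(\eta)\ge\frac{|\eta|}{12\sqrt\varepsilon}-\frac1{6\varepsilon}\qquad\text{for all }\eta .
$$

Since $\mathbb E_P[\eta\cdot\nabla\Phi]=d$, we get $\mathbb E_P|\eta|\le C\varepsilon^{-3/2}$. By (A2) and (A3), $\mathrm{TV}(P,\tilde P)\le Cn\varepsilon^{-3/2}e^{-c/\varepsilon}$. The polynomial factors are absorbed into the exponential because $\ell\le1/(C_0\varepsilon)$. ∎

### A.3 The Jeffreys Factor and the Anchor

**Lemma 5.** *Let the origin be the posterior mode.*

*(a) We have $\|\nabla^2L\|\le C\varepsilon$ on $\mathcal K$, and $L(\eta)\le\bar g\cdot\eta+\frac\varepsilon2U(\eta)$ everywhere.*

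*(b) We have $\Pi^+(\mathcal K^c)\le Ce^{-c/\varepsilon}$.*

*(c) The iteration $\theta\leftarrow\theta-\nabla(U+L)(\theta)$, started at $0$, reaches an anchor in $O(\log(2+d\varepsilon))$ steps. The leverage there is between $e^{-\rho}\varepsilon$ and $e^\rho\varepsilon$.*

*Parts (a) and (c) require only that $\rho$ be small.*

*Proof.* (a) Write $M=\nabla^2U(\eta)$. For a unit vector $v$, let $T=\sum_jf'(s_j)(a_j\cdot v)a_ja_j^\top$. Then

$$
2\,v^\top\nabla^2L\,v=\sum_jf''(s_j)(a_j^\top M^{-1}a_j)(a_j\cdot v)^2-\operatorname{tr}(M^{-1}TM^{-1}T).
$$

On $\mathcal K$ we have $M\succeq I/e$ and, by (5) and duality, $\|T\|_F\le e\sqrt\varepsilon$. Both terms are therefore $O(\varepsilon)$.

For the global bound, $f''\le f$ gives $f(s_j)-w_j\le f'(b_j)\alpha_j+V_j(\alpha_j)$. Insert this in $2L\le\operatorname{tr}(M-I)=\sum_j|a_j|^2(f(s_j)-w_j)$.

(b) Apply Lemma 4 to $\Phi=(1-\varepsilon/2)U-\bar g\cdot\eta$. By (a), $e^{-U+L}\le e^{-\Phi}$ everywhere, and $e^{-U+L}\ge e^{-\Phi-C\varepsilon|\eta|^2}$ on $\mathcal K$. Under $P\propto e^{-\Phi}$, the set $\mathcal K\cap\{|\eta|^2\le Cd\}$ has probability at least $\frac12$. Hence $\Pi^+(\mathcal K^c)\le2e^{Cd\varepsilon-c/\varepsilon}$. Since $d\varepsilon=\rho^2/\varepsilon$ and $\rho$ is small, the claim follows.

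(c) On the ball of radius $\sqrt{d\varepsilon}$, every $|\alpha_i|$ is at most $\rho$. So $e^{-\rho}I\preceq\nabla^2U\preceq e^\rho I$ there. By (a), the iteration is a contraction with factor $\frac12$ on this ball. It moves the origin by $|\bar g|\le\frac12\sqrt{d\varepsilon}$, and so it maps the ball into itself. After $t$ steps, $|\nabla(U+L)|\le2^{-t}\sqrt{d\varepsilon}$. ∎

**Lemma 6.** *If the origin is an anchor, the mean $m$ of $\tilde\Pi$ satisfies $|m|\le2$.*

*Proof.* All expectations are under $\tilde\Pi$. Lemma 4 gives $\sqrt\varepsilon|m|\le C(\sqrt\varepsilon+\rho)$, which is small.

Write $\nabla\tilde U(\eta)=\nabla U(0)+\eta+r(\eta)$, where $r=\sum_iR_i'(\alpha_i)a_i$. Integration by parts gives $I=\operatorname{Cov}(\eta)+\operatorname{Cov}(r,\eta)$. For a unit vector $v$, (A1), (5) and (7) give

$$
\operatorname{Var}(v\cdot r)\le C\sum_iw_i(a_i\cdot v)^2\,\mathbb E\alpha_i^2\le C\varepsilon(1+|m|)^2 .
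$$

Hence $\|\operatorname{Cov}(\eta)-I\|\le C\sqrt\varepsilon(1+|m|)$. The expansion in (7) now gives

$$
\mathbb ER_i'(\alpha_i)=w_i\Big[(\tfrac12-p_i)|a_i|^2+O\big(\sqrt\varepsilon(1+|m|)|a_i|^2+(a_i\cdot m)^2\big)\Big].
$$

Insert this in $\mathbb E\nabla\tilde U=0$ and use (5). The result is

$$
|m|\le|\nabla U(0)+\bar g|+C\rho(1+|m|)+C\sqrt\varepsilon|m|^2 .
$$

The first term is at most one, by the definition of an anchor. Since $\rho$ and $\sqrt\varepsilon|m|$ are small, $|m|\le2$. ∎

### A.4 The Density of the Smoothed Sufficient Statistic

**Lemma 7.** *In the setting of Theorem 1, $k^*\tilde Z\le e^{Cd\varepsilon\ell}$.*

*Proof.* Let $P_0=N(0,I)$. Since $\tilde U=\frac12|\eta|^2+\sum_iR_i(\alpha_i)$,

$$
\log\frac{\tilde Z}{(2\pi)^{d/2}}=\mathrm{KL}(P_0\|\tilde\Pi)-\sum_i\mathbb E_{P_0}R_i(\alpha_i).
$$

By (A1), (5) and (7), the first term is at most $Cd\varepsilon$. The cubic part of each $R_i$ has mean zero, so the second term is at most $C\sum_iw_i|a_i|^4\le Cd\varepsilon$. Thus $\tilde Z\le(2\pi)^{d/2}e^{Cd\varepsilon}$.

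Next, $k_0(J,y_J)$ is a value of the density of $\sum_{i\notin J}Y_ia_i+N(0,\Lambda)$, where the $Y_i$ are independent Bernoulli$(p_i)$ variables. We have $|\mathbb Ee^{\mathrm itY_i}|\le e^{-w_i(1-\cos t)}$. Fourier inversion gives

$$
k_0\le(2\pi)^{-d}\int\exp\Big\{-\tfrac12\theta^\top\Lambda\theta-\sum_{i\notin J}w_i\big(1-\cos(a_i\cdot\theta)\big)\Big\}\,d\theta .
$$

We bound this integral by the method of Ball (1989). Let $\Lambda'=\Lambda-\lambda\sum_iw_ia_ia_i^\top$, which is positive semidefinite. Apply (A4) to the vectors $a_i/|a_i|$ with weights $\omega_i=(1+\lambda)w_i|a_i|^2\le\varepsilon/2$, together with the eigenvectors of $\Lambda'$ weighted by their nonzero eigenvalues. All weights sum to $d$. There are three kinds of factor.

- An eigenvector of $\Lambda'$ has $\phi(t)=e^{-t^2/2}$, with integral $\sqrt{2\pi}$.
- An index $j\in J$ has $\phi_j(t)=e^{-\lambda t^2/(2+2\lambda)}$, with integral at most $\sqrt{2\pi}\sqrt{2/\lambda}$. These indices have total weight at most $d\varepsilon/2$.
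- An index $i\notin J$, with $\sigma=|a_i|$, has
$$
\phi_i(t)=\exp\Big\{-\frac{(1-\cos\sigma t)/\sigma^2+\lambda t^2/2}{1+\lambda}\Big\}.
$$

In the third case, for $|t|\le\pi/\sigma$, the quantity $-\log\phi_i$ lies between $\max\{t^2/2-\sigma^2t^4/24,\ 2t^2/\pi^2\}$ and $t^2/2$. So $\phi_i(t)\le e^{-t^2/2}+\sigma^2t^4e^{-2t^2/\pi^2}$ there. The range $|t|>\pi/\sigma$ contributes at most $C\lambda^{-1/2}e^{-c\lambda/\varepsilon}\le C\varepsilon$. Hence $\int\phi_i\le\sqrt{2\pi}(1+C\varepsilon)$.

Altogether,

$$
k^*\le(2\pi)^{-d/2}(1+C\varepsilon)^d(2/\lambda)^{d\varepsilon/4}\le(2\pi)^{-d/2}e^{Cd\varepsilon\ell}.
$$

Multiplying by the bound on $\tilde Z$ completes the proof. ∎
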